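# Output-feedback stochastic MPC with asymptotically optimal distribution-free margins for minimum-phase outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies output-feedback Model Predictive Control (MPC) of linear discrete-time systems under chance constraints. The noise samples are independent, zero-mean, and known only through bounds on their covariances. A nonlinear correction is added to the constant-gain scheme of Farina, Giulioni, Magni and Scattolini. Given initial feasibility, we prove recursive feasibility, closed-loop constraint satisfaction and convergence, with no small-noise condition and with an ultimate bound independent of the horizon.

As the violation probability $p$ tends to zero, the leading term of the constraint tightening can be made independent of the measurement noise for every reachable and observable plant. For two-sided bounds on minimum-phase outputs, a randomized correction needs only the margin $\sqrt{\Gamma/p}+O(p^{-3/10})$ after a finite transient, where $\Gamma$ is the value of a semidefinite program. The constant $\Gamma$ is strictly smaller than that of any linear regulator whenever the Kalman predictor uses the measurements. When the noise law may vary with time, it is optimal among all causal regulators that steer the noise-free output to zero.

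## 1 Introduction

Stochastic MPC usually enforces a chance constraint by keeping a nominal trajectory at a distance, or *margin*, from the constraint boundary. When only two moments of the noise are known, the standard margin for violation probability $p$ is $\sqrt{X(1-p)/p}$. It comes from the Chebyshev–Cantelli inequality, and $X$ is the variance produced by a linear regulator.

Farina, Giulioni, Magni and Scattolini [1] built an output-feedback algorithm on this margin. Their main theorem asserts recursive feasibility and constraint satisfaction. For sufficiently small noise, it also gives convergence of the nominal state and the propagated covariance to a set whose size grows with the horizon. That covariance does not account for the dependence of the nominal-state resets on the data.

Later work follows two main lines. The first establishes guarantees for the true closed loop. These are available with resets under symmetry and unimodality assumptions [2,3], and without resets through indirect feedback [4], also combined with a Kalman filter [5]. Online optimization of the feedback is treated in [6] for Gaussian noise and measured state.

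The second line refines the margins. Linear regulators under moment information are designed in [7], uncertain moments are considered in [8], regularly varying tails in [9], and saturated state feedback for stable plants in [10]. To our knowledge, the smallest margin that output feedback can achieve from moment information has not been determined.

In this paper that margin is determined, to leading order as $p\to0$, for two-sided bounds on minimum-phase outputs. It is attained by an MPC scheme for which the conclusions of [1] hold in closed loop and without a small-noise condition. The reason for the gain is simple. At small $p$, a violation is mostly caused by one large noise sample, and a nonlinear regulator can work out which sample it was. Only ambiguities involving one or two samples then matter.

Several ingredients have precedents:

- Nonlinear estimators, including the median of means, beat linear ones at high confidence under finite variance [11,12].
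- Outlier-resistant filtering goes back at least to [13], and sparse indistinguishability is central to secure estimation [14].
- Pairwise comparisons are used in [15] to estimate linear functionals on unions of convex sets.
- Randomization is known to improve Chebyshev's inequality [16].
- Separate controllers for small and large disturbances are blended in [17].

Section 2 defines the regulator and the margins, and Section 3 states the algorithm and the main results. Section 4 constructs the corrections, Section 5 gives two examples, and Section 6 concludes. All proofs are in the Appendix.

**Notation.** We write $\|x\|_M^2=x^TMx$ and $\|x\|_{L^q}=(\mathbb E\|x\|^q)^{1/q}$. The pseudoinverse of $M$ is $M^+$. The letter $c$ denotes constants that may change from line to line and never depend on time, the violation probabilities, the threshold $\tau$ defined below, or the horizon.

## 2 Problem statement

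### 2.1 Stochastic system and probabilistic constraints

The plant is
$$x_{t+1}=Ax_t+Bu_t+Fw_t,\qquad y_t=Cx_t+v_t,\tag{1}$$
with $x_t\in\mathbb R^n$ and a given initial estimate $\hat x_0$. As in [1], $u_t$ may depend on $y_0,\dots,y_{t-1}$.

**Assumption 1.** The pair $(A,C)$ is observable, and $(A,B)$ and $(A,F)$ are reachable. The vectors $e_0=x_0-\hat x_0$, $w_0,v_0,w_1,v_1,\dots$ are independent and zero-mean. The covariances of $e_0$, $w_t$, $v_t$ are at most $\Sigma_0\succeq0$, $W\succ0$, $V\succ0$, respectively.

Any such noise law is called *admissible*. It may vary with time. A singular $W$ is covered by redefining $F$. Note that whiteness is understood as independence, which is more than the Cantelli margin requires.

State and input constraints are written together as
$$\mathbb P\{h_r^T(x_t,u_t)>h_r^{\max}\}\le p_r,\qquad r=1,\dots,n_r,\quad t\ge0,\tag{2}$$
with $p_r\in(0,1)$. They must hold for every admissible law.

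### 2.2 Regulator structure

Fix gains $\bar K,\bar L,K$ such that $\bar A=A-B\bar K$, $A-\bar LC$ and $A-BK$ are Schur stable. The pair $(\bar K,\bar L)$ governs ordinary operation and may be the LQG pair. The gain $K$ governs the response to large noise samples.

The observer is $\hat x_{t+1}=A\hat x_t+Bu_t+\bar L\nu_t$, with innovation $\nu_t=y_t-C\hat x_t$. Whatever the input, its error $e_t=x_t-\hat x_t$ obeys
$$e_{t+1}=Ae_t-\bar L\nu_t+Fw_t,\qquad \nu_t=Ce_t+v_t.\tag{3}$$
We extend all error signals and noises by zero to negative times, and regard $e_0$ as an impulse entering the state equation at time $-1$.

Let $U_t$ be independent uniform variables on $[0,1]$, independent of the noise. A *correction* $\psi_t$ is a Borel function of $t$, $U_t$ and the last $\ell$ innovations such that
$$\|\psi_t\|\le c\sum_{j=1}^{\ell}\|\nu_{t-j}\|.\tag{4}$$
Its purpose is to estimate $Ke_t$. Given a threshold $\tau\ge0$, the control law is
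$$\begin{aligned}
\varepsilon^a_{t+1}&=(A-BK)\varepsilon^a_t-B\psi_t+\bar L\nu_t,\qquad \varepsilon_0^a=0,\\
\eta_t&=(\bar K-K)\varepsilon^a_t-\psi_t,\\
u_t&=\bar u_t-\bar K(\hat x_t-\bar x_t)+\eta_t\,\mathbf 1\{\|\eta_t\|>\tau\}.
\end{aligned}\tag{5}$$
The nominal input $\bar u_t$ is computed by the MPC. The nominal state starts at $\bar x_0=\hat x_0$ and is then updated in one of two ways.

- **Strategy 1 (reset):** $\bar x_t=\hat x_t$, allowed only if $\|\varepsilon_t^a\|\le\tau$.
- **Strategy 2 (prediction):** $\bar x_t=A\bar x_{t-1}+B\bar u_{t-1}$.

Put
$$\varepsilon_t=\hat x_t-\bar x_t,\qquad \sigma_t=(e_t,\varepsilon_t),\qquad \chi_t=(x_t-\bar x_t,\;u_t-\bar u_t).$$
A superscript $L$ denotes these signals in the *linear loop*, which has no resets and omits the last term of (5). Let $\Sigma_\infty$ be the steady-state covariance of $\sigma_t^L$ for noise covariances $W,V$.

The *auxiliary loop* is $\chi^a_t=(x^a_t,u^a_t)$, where $x_t^a=e_t+\varepsilon_t^a$ and $u_t^a=-K\varepsilon_t^a-\psi_t$. By (3) and (5),
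$$x^a_{t+1}=Ax^a_t+Bu^a_t+Fw_t,\qquad u^a_t=-Kx^a_t+(Ke_t-\psi_t).\tag{6}$$
It depends on neither the nominal inputs nor the resets.

**Lemma 1.** Let $c_0=1+(1+\|\bar K\|)(1+\|B\|)\sum_{j\ge0}\|\bar A^j\|$. Then $\|\chi_t-\chi^a_t\|\le c_0\tau$ for all $t$ and all realizations.

### 2.3 Reformulation of the probabilistic constraints

Deterministic numbers $m_{r,t}$ are *valid margins* if, for every admissible law,
$$\mathbb P\{h_r^T\chi_t^a>m_{r,t}-c_0\|h_r\|\tau\}\le p_r.\tag{7}$$
By Lemma 1, constraint (2) then follows from
$$h_r^T(\bar x_t,\bar u_t)\le h_r^{\max}-m_{r,t}.\tag{8}$$

The choice $\psi=0$, $K=\bar K$, $\tau=0$ gives the linear loop, for which the Cantelli margins are valid. The first alternative applies to every plant and every constraint.

**Proposition 1.** For each integer $k\ge1$ there is a deterministic correction for which the margins
$$m_{r,t}=\|h_r\|\left(\gamma_k\sqrt{\frac{\operatorname{tr}\Sigma_0+\operatorname{tr}W}{p_r}}+\gamma_k\frac{\sqrt{\operatorname{tr}V}}{p_r^{1/(2k+2)}}+c_0\tau\right)$$
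are valid. The constant $\gamma_k$ depends only on $A,B,C,F,K,k$.

To identify the best leading constant, fix an output $b^Tx$ with $b\neq0$. Its relative degree $\delta$ is the least integer $\delta\ge1$ with $b^TA^{\delta-1}B\ne0$. Collect the noise samples
$$w_{-3n},\dots,w_{\delta-1},\qquad v_{-3n},\dots,v_{-1}$$
in a block vector $\xi=(\xi_i)_{i\in\mathcal I}$, where times are relative to the current instant. Let $W_i\in\{W,V\}$ be the covariance bound of block $i$. Running (1) with zero input from $x_{-3n}=x$ defines $\mathcal O,Y,g,z$ through
$$(y_{-3n},\dots,y_{-1})=\mathcal Ox+Y\xi,\qquad b^Tx_\delta=g^Tx+z^T\xi.\tag{9}$$
Call $\xi$ *invisible* if $Y\xi=0$. Define
$$\Gamma=\min_{M_i\succeq0}\ \sum_{i\in\mathcal I}\operatorname{tr}(W_iM_i)\tag{10}$$
subject to
$$(z^T\xi)^2\le|J|^2\sum_{i\in J}\|\xi_i\|^2_{M_i}\tag{11}$$
for every $J\subset\mathcal I$ with $|J|\in\{1,2\}$ and every invisible $\xi$ supported in $J$.

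For each $J$, condition (11) is a linear matrix inequality. The program is feasible, and its minimum is attained because $W_i\succ0$.

**Assumption 2 (minimum phase).** For the outputs $b_1^Tx,\dots,b_q^Tx$, with relative degrees $\delta_s$, the matrix $D$ with rows $b_s^TA^{\delta_s-1}B$ has full row rank. Moreover, the stabilizing gain $K$ is such that $DK$ has rows $b_s^TA^{\delta_s}$.

**Proposition 2.** Under Assumptions 1 and 2 there are a constant $c$ and a randomized correction with the following property. Let $b$ be any of $b_1,\dots,b_q$, let the constraints on $\pm b^Tx_t$ have level $p$, and let $\tau>0$ satisfy $c\tau^{-4}<p$. Then
$$m_t=\sqrt{\frac{\Gamma_t}{p-c\tau^{-4}}}+c\tau,\qquad \Gamma_t=\Gamma+c\operatorname{tr}\Sigma_0\;\mathbf 1\{t<3n+\delta\},\tag{12}$$
is a valid margin for both constraints. Every other constraint has the valid margin $c\|h_r\|(p_r^{-1/2}+\tau)$.

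For comparison, let $P$ be the steady-state error covariance of the one-step Kalman predictor. The error variance of the corresponding prediction of $b^Tx_{t+\delta}$ is
$$\Gamma_L=b^TA^\delta P(A^T)^\delta b+\sum_{j=0}^{\delta-1}b^TA^jFWF^T(A^T)^jb.$$
Let $\Gamma_v$ be the part of $\Gamma_L$ due to measurement noise. It is positive unless that prediction ignores the measurements.

**Proposition 3.** Under Assumption 1,
$$\Gamma\le\Gamma_L-\tfrac12\Gamma_v,\qquad \Gamma\le\sum_{j=0}^{3n+\delta-1}b^TA^jFWF^T(A^T)^jb.$$
If $b^TA^j\not\to0$, then $\Gamma_L\to\infty$ as $\lambda_{\min}(V)\to\infty$, while $\Gamma$ stays bounded.

## 3 MPC algorithm: formulation and properties

### 3.1 Cost function

For a horizon $N$ and weights $Q,R\succ0$, the cost is
$$J_N=\sum_{j=0}^{N-1}\left(\|\bar x_{t+j|t}\|_Q^2+\|\bar u_{t+j|t}\|_R^2\right)+\|\bar x_{t+N|t}\|_S^2,$$
where $S\succ0$ satisfies
$$\bar A^TS\bar A-S+Q+\bar K^TR\bar K\preceq0.\tag{13}$$

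### 3.2 Terminal constraints

The terminal set $\bar{\mathbb X}_F$ is closed, convex, invariant under $\bar A$, and contains the origin in its interior. Its points must satisfy
$$h_r^T(\bar x,-\bar K\bar x)\le h_r^{\max}-\sup_{t\ge N}m_{r,t},\qquad r=1,\dots,n_r.\tag{14}$$
Such a set exists whenever the right-hand sides are positive.

### 3.3 Statement of the MPC problem and main results

**MPC problem.** At time $t$, minimize $J_N$ over the nominal inputs and over the allowed strategies for $\bar x_{t|t}=\bar x_t$, subject to:

- the dynamics $\bar x_{t+j+1|t}=A\bar x_{t+j|t}+B\bar u_{t+j|t}$;
- constraints (8) at times $t,\dots,t+N-1$;
- the terminal constraint $\bar x_{t+N|t}\in\bar{\mathbb X}_F$.

Ties are resolved in favor of Strategy 2. The input is (5) with $\bar u_t=\bar u_{t|t}$.

**Theorem 1.** Let Assumption 1 hold, let the margins be valid, and let the MPC problem be feasible at $t=0$. Then the following hold for every admissible law.

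**(i)** The problem is feasible at all times, and the closed loop satisfies (2) for all $t\ge0$.

**(ii)** The nominal state and input converge to zero exponentially, uniformly over realizations. Moreover,
$$\limsup_{t\to\infty}\|\sigma_t\|_{L^2}\le\sqrt{\operatorname{tr}\Sigma_\infty}+c_0\Delta,\qquad
\limsup_{t\to\infty}\|(x_t,u_t)-\chi_t^L\|_{L^2}\le c_0\Delta,\tag{15}$$
where $\Delta$ does not depend on $N$ and $\Delta\le c\sqrt{\operatorname{tr}\Sigma_0+\operatorname{tr}W+\operatorname{tr}V}$. If the squared noise norms are uniformly integrable, as they are for i.i.d. noise, then $\Delta\to0$ as $\tau\to\infty$.

**(iii)** Suppose all levels equal $p$ and $p\to0$. One can choose $\tau\to\infty$ together with valid margins of either of the following forms.

- **(a)** For every plant, every constraint and any fixed $k\ge1$,
$$m_{r,t}=\gamma_k\|h_r\|\sqrt{(\operatorname{tr}\Sigma_0+\operatorname{tr}W)/p}+O\big(p^{-1/(2k+2)}\big).$$
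- **(b)** Under Assumption 2, for the constraints on $\pm b^Tx_t$ with $b\in\{b_1,\dots,b_q\}$,
$$m_t=\sqrt{\Gamma/p}+O\big(p^{-3/10}\big)$$
for $t\ge3n+\delta$, and for all $t\ge0$ if $\Sigma_0=0$. All remaining margins are $O(p^{-1/2})$.

The constant in (b) cannot be improved. Call a *regulator* any measurable rule that computes $u_t$ from $y_0,\dots,y_{t-1}$ and an independent random seed, and for which $b^Tx_t\to0$ in probability when $e_0$ and all noises vanish. Let $\theta^*(p)$ be the infimum of the $\theta\ge0$ for which some regulator and some $t_0$ achieve
$$\mathbb P\{b^Tx_t>\theta\}\le p,\qquad \mathbb P\{b^Tx_t<-\theta\}\le p\tag{16}$$
for all $t\ge t_0$ and all admissible laws. Define $\theta_L^*(p)$ in the same way for deterministic affine, possibly time-varying, rules.

**Theorem 2.** Under Assumption 1,
$$\liminf_{p\to0}\sqrt p\,\theta^*(p)\ge\sqrt\Gamma,\qquad \liminf_{p\to0}\sqrt p\,\theta_L^*(p)\ge\sqrt{\Gamma_L}.$$
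If the output $b^Tx$ also satisfies Assumption 2, then $\sqrt p\,\theta^*(p)\to\sqrt\Gamma$.

Four comments relate these results to [1].

- **Convergence.** In the notation of [1], put $\omega=\operatorname{tr}(S_T\Psi\Omega\Psi^T)$. The ultimate bound there is $(N+\beta/\alpha)\,\omega/\alpha$, and it is proved only when this number is small. The Lyapunov inequality $Q_T\preceq S_T-\Phi^TS_T\Phi$ assumed there gives $\alpha\operatorname{tr}\Sigma_\infty\le\operatorname{tr}(Q_T\Sigma_\infty)\le\omega$. Up to the term $\Delta$, bound (15) thus removes the factor $N+\beta/\alpha$, and it concerns the true errors.
- **Performance.** The constant $\Gamma$ does not depend on $\bar K,\bar L$. With LQG gains and a fixed i.i.d. law, the limiting quadratic cost tends to the LQG cost while the margin in (b) is asymptotically optimal.
- **Scaling.** The limit $p\to0$ refers to constraint sets that grow like $p^{-1/2}$. Equivalently, the constraints are fixed and the covariances are proportional to $p$, as the Cantelli margin also requires.
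- **Restrictions.** The gains are fixed offline. For moderate $p$ the Cantelli margin may be the smaller one, and (i) and (ii) then apply to the linear loop. In (b), the remaining margins, including those on the inputs, may exceed their Cantelli values.

## 4 Implementation issues

Let $\mathcal J$ be a set of at least $n$ consecutive times before $t$. In the noise-free version of (3), treat $\bar L\nu_j$ as a known input. Fit the state at the first time of $\mathcal J$ to the outputs $\nu_j$, $j\in\mathcal J$, by least squares, and propagate it to time $t$. Call the result $\tilde e_t(\mathcal J)$.

This estimate is linear in the innovations. By observability, its error is linear in finitely many $w_j$, in the $v_j$ with $j\in\mathcal J$, and in $e_0$ if $\mathcal J$ starts before time zero.

### 4.1 Median correction

Split the last $(2k+1)n$ times into consecutive blocks $\mathcal J_1,\dots,\mathcal J_{2k+1}$ of length $n$. Proposition 1 uses
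$$\psi_t=K\operatorname{med}_l\tilde e_t(\mathcal J_l),$$
where the median is taken componentwise.

### 4.2 Optimal correction

Fix one output $b$ and a minimizer of (10). Put
$$G=(I-\mathcal O\mathcal O^+)Y,\qquad f^T=z^T-g^T\mathcal O^+Y,\qquad \|\xi\|_M^2=\sum_i\|\xi_i\|_{M_i}^2.$$

**Lemma 2.** There is $c_1>0$ such that every $\xi$ supported in a set $J$ with $|J|\in\{1,2\}$ satisfies
$$|f^T\xi|\le|J|\,\|\xi\|_M+c_1\|G\xi\|.\tag{17}$$

Let $\tilde e_t$ be the estimate based on the last $3n$ times, and let $\varrho_t$ be the residual vector of its fit. Fix $\theta,\tau>0$ and set $\lambda=\theta+c_1\tau$.

A *candidate* for a residual $\varrho$ is a vector $\alpha$, supported in one block, with
$$\|G\alpha-\varrho\|<\tau,\qquad \|\alpha\|_M<\theta.$$
Its *value* is $f^T\alpha$ and its *weight* is $1-\|\alpha\|_M^2/\theta^2$.

Let $\mu(s)$ be the supremum of the total weight over finite families of candidates whose values are at least $s$ and pairwise more than $2\lambda$ apart. The empty family has weight zero. Define $\phi(\varrho,U)=0$ if $\|\varrho\|\le\tau$. Otherwise, let $\phi(\varrho,U)$ be the projection of
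$$\sup\{s:\mu(s)>U\}-\lambda\tag{18}$$
onto $[-c_1\|\varrho\|,c_1\|\varrho\|]$, with $\sup\emptyset=-\infty$.

For fixed $s$, the number $\mu(s)$ is lower semicontinuous in $\varrho$. It is also nonincreasing in $s$, so the supremum in (18) may be taken over rational $s$. Hence $\phi$ is Borel.

Stack the values $\phi(\varrho_t,U_t)$ for the $q$ outputs in a vector $\phi_t$. Proposition 2 uses
$$\psi_t=K\tilde e_t+D^+\phi_t.\tag{19}$$
Because $|\phi|\le c_1\|\varrho\|$, condition (4) holds with a constant independent of $\theta$ and $\tau$.

Appendix B.3 shows that the families defining $\mu$ have at most two members. Evaluating (18) therefore takes one small convex quadratically constrained problem per block and per ordered pair of blocks. This is needed only when $\|\varrho_t\|>\tau$.

## 5 Examples

### 5.1 Analytic example: noisy measurement of the full state

Let $C=F=I$, $W=wI$, $V=vI$, $\delta=1$, and let $A$ be invertible.

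The samples $w_0$ and $w_{-1}$ are invisible on their own. The only other invisible vectors supported in two blocks have $v_{-1}=-w_{-2}$. Indeed, an older nonzero process sample affects at least two outputs, and no single other sample cancels all of them. Solving (10) gives
$$\Gamma=w\left(\|b\|^2+\|A^Tb\|^2\right)+\tfrac14\min(w,v)\,\|(A^T)^2b\|^2.$$

For the scalar plant $A=2$, $B=b=1$, $w=1$, one has $\Gamma_L=1+4P$ with $P=1+4Pv/(P+v)$.

| $v$ | $\Gamma_L$ | $\Gamma$ | Limiting ratio of margins |
|---|---|---|---|
| 1 | 17.9 | 9 | 1.41 |
| 100 | 1206.3 | 9 | 11.6 |

### 5.2 Example with a fixed violation probability

For the same scalar plant take $v=10^4$, $\Sigma_0=0$ and $p=10^{-4}$. Since $P\ge3v$, the steady-state Cantelli margin of every linear regulator exceeds $34\,600$.

The median correction with $k=1$, $K=2$ and $\tau=0$ gives
$$|x^a_{t+1}|\le\max_{1\le l\le3}\Big|\sum_{j=0}^l2^jw_{t-j}\Big|+\operatorname{med}\big(4|v_{t-1}|,\,8|v_{t-2}|,\,16|v_{t-3}|\big).$$
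By Kolmogorov's inequality, the first term exceeds $\theta_1$ with probability at most $85/\theta_1^2$. The second exceeds $\theta_2$ only if two independent entries do, which has probability at most $21504\,v^2/\theta_2^4$. Setting both bounds equal to $p/2$ gives a valid margin below $15\,800$.

## 6 Conclusions

For independent noise with known covariance bounds, a nonlinear correction keeps the constant-gain scheme of [1] recursively feasible and convergent, and gives closed-loop chance constraints. For two-sided bounds on minimum-phase outputs, it attains the smallest possible margin to leading order as $p\to0$.

The optimal constants with active input constraints, with nonminimum-phase outputs under a performance requirement, or with identically distributed noise are not determined here.

## Appendix A. Proof of the main Theorem 1

**Proof of Lemma 1.** Equation (5) gives $\varepsilon^a_{t+1}=\bar A\varepsilon_t^a+B\eta_t+\bar L\nu_t$. Under Strategy 2, the difference $d_t=\varepsilon_t-\varepsilon_t^a$ therefore obeys
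$$d_{t+1}=\bar Ad_t-B\eta_t\mathbf 1\{\|\eta_t\|\le\tau\}.$$
Also $d_0=0$, and at a reset $\|d_t\|=\|\varepsilon_t^a\|\le\tau$. Iterating from the last reset gives $\|d_t\|\le\tau(1+\|B\|)\sum_j\|\bar A^j\|$. The lemma follows from
$$\chi_t-\chi_t^a=\big(d_t,\ -\bar Kd_t-\eta_t\mathbf 1\{\|\eta_t\|\le\tau\}\big).\qquad\square$$

**Part (i).** We use the standard shift argument [18]. At time $t+1$, choose Strategy 2, shift the previous plan, and append $-\bar K\bar x_{t+N|t}$. The appended stage satisfies (8) by (14), and the new terminal state lies in $\bar{\mathbb X}_F$ by invariance. Thus (8) holds for every realization. Lemma 1 and (7) give (2).

**Part (ii).** By (13), the same plan shows that the optimal cost satisfies
$$J^*_{t+1}\le J_t^*-\|\bar x_t\|_Q^2-\|\bar u_t\|_R^2.\tag{20}$$
Let $\bar{\mathbb X}_F$ contain the ball of radius $\bar\sigma>0$, and let $t\ge N$.

- If $\bar x_t\in\bar{\mathbb X}_F$, the terminal law is feasible and $J_t^*\le\|\bar x_t\|_S^2$.
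- Otherwise $J_t^*\le J_0^*\le J_0^*\|\bar x_t\|^2/\bar\sigma^2$.

Hence $\|\bar x_t\|_Q^2\ge\kappa J_t^*$ for a deterministic $\kappa\in(0,1)$, and (20) gives $J_{t+1}^*\le(1-\kappa)J_t^*$. So $\bar x_t$, $\bar u_t$ and the reset increments $r_{t+1}=\bar x_{t+1}-A\bar x_t-B\bar u_t$ have deterministic, exponentially decaying bounds.

The difference $d'_t=\varepsilon_t-\varepsilon_t^L$ satisfies
$$d'_{t+1}=\bar Ad'_t+B\eta_t\mathbf 1\{\|\eta_t\|>\tau\}-r_{t+1}.$$
Moreover, $\sigma_t-\sigma_t^L=(0,d_t')$ and $\chi_t-\chi_t^L=(d'_t,\,-\bar Kd'_t+\eta_t\mathbf 1\{\|\eta_t\|>\tau\})$. Minkowski's inequality now gives (15) with
$$\Delta=\sup_t\big\|\eta_t\mathbf 1\{\|\eta_t\|>\tau\}\big\|_{L^2}.$$
This quantity does not depend on the MPC problem.

Put $n_{-1}=\|e_0\|$ and $n_j=\|w_j\|+\|v_j\|$ for $j\ge0$. By (4) and the stability of $A-\bar LC$ and $A-BK$, there is $\rho\in(0,1)$ with
$$\|\eta_t\|+\|\chi_t^a\|\le Z_t:=c\sum_{j=-1}^{t-1}\rho^{t-j}n_j.\tag{21}$$
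This proves the uniform bound on $\Delta$. By Cauchy–Schwarz, $Z_t^2\le c\sum_j\rho^{t-j}n_j^2$. If the $n_j^2$ are uniformly integrable, so are the $Z_t^2$, and
$$\Delta^2\le\sup_t\mathbb E[Z_t^2\,\mathbf 1\{Z_t>\tau\}]\to0\quad\text{as }\tau\to\infty.$$

**Part (iii).** For (a), take $\tau=p^{-1/(2k+2)}$ in Proposition 1. For (b), take $\tau=p^{-3/10}$ in Proposition 2 and use $(p-cp^{6/5})^{-1/2}=p^{-1/2}+O(p^{-3/10})$. $\square$

## Appendix B. The margins

### B.1 Proof of Proposition 1

Write $e_t-\tilde e_t(\mathcal J_l)=E_l^w+E_l^v$. Here $E_l^w$ is linear in $e_0$ and the process noise, and $E_l^v$ is linear in the $v_j$ with $j\in\mathcal J_l$. The median commutes with translations and reflections and is 1-Lipschitz for the maximum norm. Therefore
$$\|Ke_t-\psi_t\|\le\sqrt n\,\|K\|\Big(\max_l\|E_l^w\|+\operatorname{med}_l\|E_l^v\|\Big).$$
The $E_l^v$ are independent, and $k+1$ of their norms are at least the median. Hence
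$$\mathbb E\big(\operatorname{med}_l\|E_l^v\|\big)^{2k+2}\le\sum_{|I|=k+1}\ \prod_{l\in I}\mathbb E\|E_l^v\|^2\le(c\operatorname{tr}V)^{k+1}.$$
By (6), the stability of $A-BK$ and Minkowski's inequality, $\|\chi_t^a\|\le Z_t^w+Z_t^v$, where
$$\|Z_t^w\|_{L^2}\le c\sqrt{\operatorname{tr}\Sigma_0+\operatorname{tr}W},\qquad \|Z_t^v\|_{L^{2k+2}}\le c\sqrt{\operatorname{tr}V}.$$
These constants depend only on $A,B,C,F,K,k$. Apply Markov's inequality to each term with probability $p_r/2$. $\square$

### B.2 Proof of Lemma 2

First suppose $G\xi=0$. Then $x=-\mathcal O^+Y\xi$ satisfies
$$\mathcal Ox+Y\xi=0,\qquad g^Tx+z^T\xi=f^T\xi.$$
Divide the times $-3n,\dots,-1$ into three intervals of length $n$. At least one interval contains no sample indexed by $J$. On it the noise and the outputs vanish, so the state vanishes by observability.

Replace $x$, and all samples preceding that interval, by zero. The trajectory from that interval onward is unchanged, and all earlier outputs are zero. The resulting $\xi'$ is invisible and supported in $J$, with $z^T\xi'=f^T\xi$ and $\|\xi'\|_M\le\|\xi\|_M$. Thus (11) gives $|f^T\xi|\le|J|\,\|\xi\|_M$.

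In general, write $\xi=\xi^0+\xi^1$ with both terms supported in $J$, $G\xi^0=0$ and $\|\xi^1\|\le c\|G\xi\|$. The triangle inequality gives (17). One constant serves for all of the finitely many sets $J$. $\square$

### B.3 Proof of Proposition 2

**Step 1: separated candidates.** Let $\alpha,\beta$ be candidates for the same residual. Apply (17) to $\alpha-\beta$. Whether or not they lie in the same block,
$$|f^T\alpha-f^T\beta|\le2\sqrt{\|\alpha\|_M^2+\|\beta\|_M^2}+2c_1\tau.$$
If their values differ by more than $2\lambda$, then $\|\alpha\|_M^2+\|\beta\|_M^2>\theta^2$, so their total weight is below one. Also, any two values differ by at most $2\sqrt2\,\theta+2c_1\tau<4\lambda$. Thus no family in the definition of $\mu$ has three members, and $0\le\mu\le1$.

**Step 2: each candidate is covered with probability at least its weight.** Let $\|\varrho\|>\tau$, and consider a candidate with value $s$ and weight $\pi$. It can be added to any family whose values exceed $s+2\lambda$. Therefore
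$$\mu(s)\ge\pi+\mu(s')\qquad\text{for all }s'>s+2\lambda.$$
The interval $[\mu(s)-\pi,\mu(s))$ lies in $[0,1]$ and has length $\pi$. For $U$ in it, the supremum in (18) belongs to $[s,s+2\lambda]$, so (18) belongs to $[s-\lambda,s+\lambda]$.

By (17), $|s|\le\lambda+c_1\|\varrho\|$. Hence $[s-\lambda,s+\lambda]$ meets $[-c_1\|\varrho\|,c_1\|\varrho\|]$, and the projection stays in $[s-\lambda,s+\lambda]$. We obtain
$$\mathbb P_U\{|\phi(\varrho,U)-s|\le\lambda\}\ge\pi.\tag{22}$$

**Step 3: the constrained output.** Let $\xi$ be the noise window (9) at time $t$. From (6), (19), Assumption 2 and $DD^+=I$, for $t\ge0$,
$$b^Tx^a_{t+\delta}=b^TA^\delta(e_t-\tilde e_t)+\sum_{j=0}^{\delta-1}b^TA^{\delta-1-j}Fw_{t+j}-\phi(\varrho_t,U_t).$$
Inserting the least-squares error gives
$$b^Tx^a_{t+\delta}=f^T\xi+f_{0,t}^Te_0-\phi(\varrho_t,U_t),\qquad \varrho_t=G\xi+G_{0,t}e_0,\tag{23}$$
where $f_{0,t}$ and $G_{0,t}$ vanish for $t\ge3n$. With the extension by zero, (23) also holds for $-\delta\le t<0$, where $\varrho_t=0$.

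**Step 4: the probability bound.** Let $c_2\ge1$ bound, for all $t$, the sum of the norms of $f_{0,t}$, $G_{0,t}$ and all blocks of $f$ and $G$. Call $e_0$ or a sample $\xi_i$ *large* if its norm is at least $\tau/c_2$. Call $|b^Tx^a_{t+\delta}|>\theta+(2c_1+1)\tau$ a *failure*. There are three cases.

*At least two of these vectors are large.* By independence and Markov's inequality, this has probability at most $c_3\tau^{-4}$, where $c_3=c_2^4(\operatorname{tr}\Sigma_0+\sum_i\operatorname{tr}W_i)^2$.

*No $\xi_i$ is large.* Since $|\phi|\le c_1\|\varrho_t\|$,
$$|b^Tx^a_{t+\delta}|\le(1+c_1)\big(\tau+c_2\|e_0\|\,\mathbf 1\{t<3n\}\big).$$
A failure of this kind has probability at most $(1+c_1)^2c_2^2\operatorname{tr}\Sigma_0\,\mathbf 1\{t<3n\}/\theta^2$.

*Exactly one $\xi_i$ is large, and $e_0$ is not.* Let $\alpha$ be the restriction of $\xi$ to block $i$. Then
$$\|G\alpha-\varrho_t\|<\tau,\qquad |f^T\xi+f_{0,t}^Te_0-f^T\alpha|\le\tau.$$
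We claim that the failure probability, conditional on the noise, is at most $\|\alpha\|_M^2/\theta^2$. This is trivial if $\|\alpha\|_M\ge\theta$, so suppose $\|\alpha\|_M<\theta$.

- If $\|\varrho_t\|\le\tau$, then $\phi=0$ and (17) gives $|f^T\alpha|\le\theta+2c_1\tau$. There is no failure.
- If $\|\varrho_t\|>\tau$, then $\alpha$ is a candidate and (22) proves the claim.

Since $\|\alpha\|_M^2\le\|\xi\|_M^2$ and $\mathbb E\|\xi\|_M^2\le\Gamma$, this case contributes at most $\Gamma/\theta^2$.

Adding the three cases gives
$$\mathbb P\{|b^Tx^a_{t+\delta}|>\theta+(2c_1+1)\tau\}\le\frac{\Gamma_{t+\delta}}{\theta^2}+\frac{c_3}{\tau^4}.$$
At time $t$, use $\theta=\tau+\sqrt{\Gamma_{t+\delta}/(p-c_3\tau^{-4})}$ in the definition of $\phi$. Adding $c_0\|b\|\tau$ gives (12). The margins for the other constraints follow from (21) and Markov's inequality. $\square$

### B.4 Proof of Proposition 3

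Write the steady-state Kalman prediction error as $\sum_ia_i^T\xi_i$, summed over all noise samples that affect it. Then $\Gamma_L=\sum_i\|a_i\|_{W_i}^2$. For invisible $\xi$ the prediction is zero, so $z^T\xi=\sum_{i\in\mathcal I}a_i^T\xi_i$.

Take $M_i=a_ia_i^T$ for process samples and $M_i=\frac12a_ia_i^T$ for measurement samples. A nonzero measurement sample is never invisible on its own, so (11) holds for $|J|=1$. It holds for $|J|=2$ because $(s+s')^2\le2s^2+2s'^2$. This proves the first inequality.

The choice $M_i=z_iz_i^T$ is also feasible, and $z_i=0$ for measurement samples. This proves the second inequality.

Finally, $P$ dominates the $k$-th Riccati iterate started at zero. As $\lambda_{\min}(V)\to\infty$, that iterate tends to $\sum_{j<k}A^jFWF^T(A^T)^j$. Since $k$ is arbitrary,
$$\liminf\Gamma_L\ge\sum_{j\ge0}b^TA^jFWF^T(A^T)^jb.$$
If this series is finite, then $b^TA^jF\to0$, and reachability of $(A,F)$ gives $b^TA^j\to0$. $\square$

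## Appendix C. Proof of Theorem 2

The first inequality is trivial if $\Gamma=0$, so assume $\Gamma>0$ in Steps 1–3.

**Step 1: duality.** Program (10) is strictly feasible, as large multiples of the identity show. Its dual therefore attains the value $\Gamma$. The dual variables are matrices $Z_J\succeq0$ whose ranges consist of invisible vectors supported in $J$. The dual maximizes $\sum_Jz^TZ_Jz/|J|^2$ subject to $\sum_J(Z_J)_{ii}\preceq W_i$.

Decompose an optimal solution into rank-one terms, discard those orthogonal to $z$, and adjust signs. This gives finitely many invisible vectors $\xi^l$, with assigned sets $J_l$, such that
$$\sum_l\xi_i^l(\xi_i^l)^T\preceq W_i,\qquad s_l:=\frac{z^T\xi^l}{|J_l|}>0,\qquad\sum_ls_l^2=\Gamma.\tag{24}$$

**Step 2: two noise laws.** Fix $\epsilon\in(0,1)$, $\theta\ge\theta_0:=2\sqrt\Gamma/\epsilon$ and $t\ge3n$. Put
$$\theta'=(1+\epsilon)\theta,\qquad \pi_l=(1-\epsilon)s_l^2/\theta'^2.$$
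Under the law $\mathbb P^+$, the error $e_0$ and all samples outside the window at time $t$ are zero. The samples in the window are independent. For each $l$ with $i\in J_l$, sample $i$:

- carries the label $l$ and equals $\theta'\xi_i^l/s_l$, with probability $\pi_l$;
- equals $-\epsilon\theta'\xi_i^l/s_l$, with probability $\pi_l/\epsilon$.

Otherwise it is *idle* and equals zero. The probabilities of all non-idle outcomes sum to at most $4\Gamma/(\epsilon\theta^2)\le\epsilon$. Each sample has mean zero and, by (24), covariance at most $(1-\epsilon^2)W_i$. Thus $\mathbb P^+$ is admissible, and so is the law $\mathbb P^-$ obtained by changing all signs.

Let $E_{l,i}$ be the event that sample $i$ has label $l$ and all other samples are idle. These events are disjoint, and each has probability at least $(1-\epsilon)\pi_l$.

**Step 3: unavoidable violations.** Suppose $J_l=\{i,j\}$. Run the regulator with the same seed on $E_{l,i}$ under $\mathbb P^+$ and on $E_{l,j}$ under $\mathbb P^-$. The two noise sequences differ by the invisible vector $\theta'\xi^l/s_l$. By induction on time, the outputs up to $t-1$ and the inputs up to $t$ coincide.

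Later inputs do not affect $b^Tx_{t+\delta}$. Its first value therefore exceeds its second by $2\theta'>2\theta$, so the first is above $\theta$ or the second is below $-\theta$. Averaging over the seed gives
$$\mathbb P^+\{b^Tx_{t+\delta}>\theta\mid E_{l,i}\}+\mathbb P^-\{b^Tx_{t+\delta}<-\theta\mid E_{l,j}\}\ge1.$$
The same holds with $i$ and $j$ exchanged.

Now suppose $J_l=\{i\}$. On $E_{l,i}$, the outputs up to $t-1$ are those of the noise-free run. Under $\mathbb P^\pm$, the value $b^Tx_{t+\delta}$ is thus its noise-free value plus $\pm\theta'$. The noise-free value tends to zero in probability, so both conditional violation probabilities tend to one as $t\to\infty$.

Sum over $l$ and let $t\to\infty$. Condition (16) implies
$$2p\ge2(1-\epsilon)\sum_l\pi_l=\frac{2(1-\epsilon)^2}{(1+\epsilon)^2}\,\frac{\Gamma}{\theta^2}.\tag{25}$$
If (16) held for some $\theta<\theta_0$, it would hold for $\theta_0$, which (25) excludes for small $p$. Letting $p\to0$ and then $\epsilon\to0$ proves the first inequality.

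**Step 4: affine rules.** For an affine rule, $b^Tx_{t+\delta}=\bar z+\sum_ia_i^T\xi_i$, where $\bar z$ is deterministic and the sum runs over $e_0$ and all relevant noise samples. Here $W_i=\Sigma_0$ for $e_0$. By the optimality and convergence of the Kalman predictor, for any $\Gamma'\in(0,\Gamma_L)$ we have $\sum_i\|a_i\|_{W_i}^2\ge\Gamma'$ for large $t$.

For each $i$ with $\|a_i\|_{W_i}>0$, take the one-block vector $\xi^i=\kappa W_ia_i/\|a_i\|_{W_i}$ and put $s_i=a_i^T\xi^i$. Choose $\kappa\le1$ so that $\sum_is_i^2=\Gamma'$. By Cauchy–Schwarz, $\xi^i(\xi^i)^T\preceq W_i$.

Build $\mathbb P^\pm$ from these vectors as in Step 2. On each event with one labeled sample and all others idle, the output equals $\bar z\pm\theta'$. Choosing the sign of $\bar z$ gives (25) with $\Gamma'$ in place of $\Gamma$. Letting $\Gamma'\to\Gamma_L$ proves the second inequality.

**Step 5: attainment.** Under Assumption 2, use (5) and (19) with $\tau=p^{-3/10}$, $\bar u_t=-\bar K\bar x_t$ and no resets. Without noise, $x_t=\bar x_t\to0$, so this rule is a regulator. Proposition 2 gives $\theta^*(p)\le\sqrt{\Gamma/p}+O(p^{-3/10})$. $\square$

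The lower bounds are unchanged if the covariances must equal $\Sigma_0,W,V$. Only finitely many samples affect $x_{t+\delta}$, and any missing covariance can be supplied by symmetric atoms of arbitrarily small probability.
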